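# Sharp Thresholds for the Convergence of Single-Trajectory Q-Learning in Mean Field Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-timescale Q-learning for finite mean field games, where the population distribution is estimated from the trajectory of one agent with deterministic learning rates. Its convergence is derived in [Angiuli et al., 2023] from the stability of an idealized scheme that moves the whole population. We show that this implication fails, and we determine how much stability is needed. Consider Lipschitz models with $d$ states and transition probabilities at least $\beta/d$, in which one step of the population multiplies the $\ell^1$ distance to its fixed point by at most $\kappa$. For $\beta\ge1/2$, the threshold on $\kappa$ that guarantees almost sure convergence tends to $2\beta-1$ as $d\to\infty$. For $\beta<1/2$, it equals $d^{-(1-1/s)+o(1)}$, where $s\in(1,2)$ solves $(1-\beta)C_s=1$ and $C_s$ is the best constant in $\mathbb E|W-\mathbb EW|^s\le C_s\mathbb E|W|^s$. In the games that prove sharpness, the population reaches its fixed point in two steps, while the algorithm fails to converge with positive probability.

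## 1 Introduction

Mean field games (MFGs), introduced in [Lasry and Lions, 2007] and [Huang et al., 2006], describe the equilibria of large populations of interchangeable agents. When the model is unknown, one can try to find an equilibrium by reinforcement learning. Many such methods require a simulator of the population. The algorithm of [Angiuli et al., 2022] follows a single agent instead. It updates a Q-table on a fast timescale and replaces the population distribution by a slowly updated average of the agent's past states.

The analysis of [Angiuli et al., 2023] starts from an idealized scheme in which the whole distribution is moved at each step. It assumes that the associated ODE has a globally asymptotically stable equilibrium (GASE), and then carries the conclusion over to a single trajectory. In this paper, we determine how far this last step can be justified.

Global stability alone is insufficient, even with three states. We therefore quantify it. Let $\Phi(\mu)$ be the distribution obtained from $\mu$ after one step under the soft-min policy of the optimal Q-function for $\mu$. Suppose that $\|\Phi(\mu)-\mu^*\|_1\le\kappa\|\mu-\mu^*\|_1$ for some $\mu^*$, that the model is Lipschitz, and that the transition probabilities between the $d$ states are at least $\beta/d$. With deterministic learning rates for the distribution, there are two regimes.

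- If $\beta\ge1/2$, the algorithm converges almost surely whenever $\kappa<2\beta-1$. For every $\kappa>2\beta-1$, it can fail when $d$ is large.
- If $\beta<1/2$, no positive $\kappa$ works for all $d$. The critical value is $d^{-(1-1/s)+o(1)}$, with $s$ as in the abstract. The worst long-run error over all $d$ is $\kappa^{1/(s-1)+o(1)}$ as $\kappa\to0$. Both exponents are unchanged if $\Phi$ is required to be $\kappa$-Lipschitz.

Failure means non-convergence with positive probability. The Lipschitz constant of the cost is unrestricted throughout. In particular, if the population reaches $\mu^*$ in one step from every initial distribution, the algorithm converges. If it needs two steps, the algorithm may fail.

**Related works.** [An et al., 2024] give a quantitative analysis of the idealized scheme for all ratios of fixed learning rates. Other single-agent algorithms are analyzed under contraction assumptions in [Zaman et al., 2023] and [Zhang et al., 2024]. [Yardim et al., 2024] prove that general Lipschitz stationary MFGs are computationally hard. The obstruction found here is different, since two evaluations of $\Phi$ give the fixed point in our main examples.

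The ODE that governs a single trajectory comes from the theory of reinforced walks. [Benaïm, 1997] identified it and showed that its attractors, which need not be points, are reached with positive probability. See also [Benson et al., 2017]. The convergence criteria we know of for general self-interacting processes bound the sensitivity of the kernel to $\mu$ in terms of its mixing rate [Del Moral and Miclo, 2006, Fasino and Tudisco, 2020, Du et al., 2023]. The small-$\phi$ condition in [Angiuli et al., 2023, Appendix B] is of this type, and our examples do not satisfy it. Our convergence theorem needs no such bound. To our knowledge, the thresholds and exponents above are new.

The constant $C_s$ was computed in [Franchetti, 1990] and [Móri, 2009], and we use its two-point extremizers as presented in [Shargorodsky and Sharia, 2020]. Replacing a sharp norm inequality by a pointwise one is in the spirit of [Burkholder, 1984]. Our layered construction is inspired by the staircase laminates of [Faraco, 2003].

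**Structure of the paper.** Section 2 presents the model and the two ODEs. Section 3 proves convergence below the thresholds (Theorem 3.3). Section 4 constructs the matching counterexamples (Theorem 4.4) and deduces the sharp thresholds (Theorem 4.5). Section 5 gives an explicit three-state example, and Section 6 concludes. Appendix A contains the stochastic approximation argument. Appendix B gives counterexamples that work simultaneously for all $\phi\ge1$.

## 2 Presentation of the Model and the Algorithm

**Notations.** Let $\mathcal X$ and $\mathcal A$ be finite state and action spaces, and let $d=|\mathcal X|$. We denote by $\Delta$ the simplex of probability measures on $\mathcal X$, by $u$ the uniform measure, and by $\boldsymbol\delta(x)$ the point mass at $x$. Measures are row vectors, $\|\cdot\|$ is their $\ell^1$ norm, and $\mathbf 1\mu$ is the matrix whose rows all equal $\mu$. Inequalities between vectors or matrices are entrywise. The positive constants $c$ and $C$ may change from line to line.

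A game consists of a kernel $p(x'|x,a,\mu)$ and a cost $f(x,a,\mu)$. We fix a discount factor $\gamma\in(0,1)$ and a parameter $\phi>0$. We also fix $\beta\in(0,1)$ and write $\tau=1-\beta$.

**Assumption 2.1.** The functions $f$ and $p$ are Lipschitz in $\mu$, and $p\ge\beta/d$.

Let $Q^*_\mu$ be the solution of
$$Q^*_\mu(x,a)=f(x,a,\mu)+\gamma\sum_{x'}p(x'|x,a,\mu)\min_{a'}Q^*_\mu(x',a').$$
It is Lipschitz in $\mu$ [Angiuli et al., 2023, Proposition 3.5]. The policy $\operatorname{soft-min}_\phi Q$ chooses $a$ at $x$ with probability proportional to $e^{-\phi Q(x,a)}$. We denote by $\mathrm P^{Q,\mu}$ the transition matrix of this policy when the population distribution is $\mu$, and we set $K_\mu=\mathrm P^{Q^*_\mu,\mu}$.

**Algorithm.** We consider Algorithm 1 of [Angiuli et al., 2023]. Start from $Q_0=0$, $X_0\sim u$ and $\mu_0=\boldsymbol\delta(X_0)$. At step $n$, draw $A_n\sim\operatorname{soft-min}_\phi Q_n(X_n,\cdot)$ and $X_{n+1}\sim p(\cdot|X_n,A_n,\mu_n)$. Then set
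$$\begin{aligned}\mu_{n+1}&=\mu_n+\rho_n(\boldsymbol\delta(X_{n+1})-\mu_n),\\ Q_{n+1}(x,a)&=Q_n(x,a)+\alpha_n(x,a)\big[f(x,a,\mu_n)+\gamma\min_{a'}Q_n(X_{n+1},a')-Q_n(x,a)\big].\end{aligned}$$
Here $\alpha_n(x,a)=\mathbb 1_{\{(X_n,A_n)=(x,a)\}}(1+\nu(x,a,n))^{-\omega}$, and $\nu(x,a,n)$ counts the visits to $(x,a)$ up to time $n$.

**Assumption 2.2.** We have $\omega\in(1/2,1]$. The rates $\rho_n\in(0,1)$ are deterministic and non-increasing, $\sum_n\rho_n=\infty$, and $n^\omega\rho_n\to0$.

This includes the rates $\rho_n=(n+2)^{-\omega^\mu}$, $\omega<\omega^\mu\le1$, of [Angiuli et al., 2022].

**Two ODEs.** Let $\Phi(\mu)=\mu K_\mu$, and let $\Psi(\mu)$ be the invariant law of $K_\mu$. We can write $K_\mu=\beta\mathbf 1u+\tau R_\mu$ with $R_\mu$ stochastic. Hence
$$\|\xi K_\mu\|\le\tau\|\xi\|\quad\text{for every }\xi\text{ of total mass zero},\tag{1}$$
so $\Psi$ is well defined and Lipschitz. The idealized scheme follows
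$$\dot\mu=\Phi(\mu)-\mu.\tag{2}$$
Along a trajectory, the state mixes before $\mu_n$ has moved appreciably, which leads instead to
$$\dot\mu=\Psi(\mu)-\mu.\tag{3}$$
The two equations have the same equilibria. Let $S_t$ be the semiflow of (3). A *trap* is a nonempty compact set $\mathcal U\subset\Delta$ that $S_t$ maps into its interior, relative to $\Delta$, for every $t>0$. The following proposition is proved in Appendix A.

**Proposition 2.3.** *Suppose Assumptions 2.1 and 2.2 hold.*

*(a) Almost surely, $Q_n-Q^*_{\mu_n}\to0$, and if $\mu_n$ converges then its limit is a fixed point of $\Phi$. Moreover, for all $\bar\mu\in\Delta$ and $T>0$,*
$$\limsup_n\|\mu_n-\bar\mu\|\le\max_{\mu\in\Delta}\|S_T\mu-\bar\mu\|\quad\text{a.s.}$$

*(b) If $\mathcal U$ is a trap, then with positive probability $\mu_n\in\mathcal U$ for all large $n$.*

**Remark 2.4.** Section 7 of [Angiuli et al., 2023] treats $\boldsymbol\delta(X_{n+1})-\mu_n\mathrm P^{Q_n,\mu_n}$ as a martingale difference, and so obtains (2). This is correct when $X_n$ is drawn afresh from $\mu_n$, as in their Section 6, but it is not correct along a trajectory.

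We quantify the stability of the population as follows.

**Assumption 2.5.** There is $\mu^*\in\Delta$ such that $\|\Phi(\mu)-\mu^*\|\le\kappa\|\mu-\mu^*\|$ for all $\mu\in\Delta$, where $0\le\kappa<1$.

By variation of constants and Gronwall's lemma, solutions of (2) then satisfy $\|\mu_t-\mu^*\|\le e^{-(1-\kappa)t}\|\mu_0-\mu^*\|$. Thus $\mu^*$ is a GASE of (2).

**The critical exponent.** For $s\in(1,2]$, let
$$C_s=\max_{0\le r\le1}\frac{(1+r^{s-1})(1+r^{1/(s-1)})^{s-1}}{(1+r)^s}.\tag{4}$$
By [Franchetti, 1990, Móri, 2009], every real random variable $W\in L^s$ satisfies
$$\mathbb E|W-\mathbb EW|^s\le C_s\,\mathbb E|W|^s.\tag{5}$$
For each $r$, the logarithm of the ratio in (4) is convex in $s$. Hence $\log C_s$ is convex. It is nonnegative, tends to $\log2$ as $s\downarrow1$, and vanishes at $s=2$. For $\beta<1/2$, there is therefore a unique $s_\beta\in(1,2)$ such that
$$\tau C_{s_\beta}=1.$$
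We have $\tau C_s>1$ for $s<s_\beta$ and $\tau C_s<1$ for $s>s_\beta$.

## 3 Convergence Below the Thresholds

### 3.1 A Total Variation Estimate

**Proposition 3.1.** *Under Assumptions 2.1 and 2.5, $\|\Psi(\mu)-\mu^*\|\le\frac{\tau+\kappa}{\beta}\|\mu-\mu^*\|$.*

*Proof.* We have $\Psi(\mu)-\mu^*=(\Psi(\mu)-\mu)K_\mu+\Phi(\mu)-\mu^*$. By (1), the norm of this vector is at most $\tau\|\Psi(\mu)-\mu^*\|+(\tau+\kappa)\|\mu-\mu^*\|$. ∎

### 3.2 Construction of a Lyapunov Function

Proposition 3.1 gives no contraction when $\beta\le1/2$. In that case we use the fact that $K_\mu$ maps the pair $(\Psi(\mu),\mu)$ to $(\Psi(\mu),\Phi(\mu))$ and contracts every convex divergence. The divergence we need behaves like an $L^s$ norm near equilibrium and like a truncated relative entropy away from it.

Let $\Lambda(x)=|x|^s$ for $|x|\le1$, and $\Lambda(x)=s|x|-s+1$ otherwise. This function is convex and $C^1$, and $\Lambda(x)\le\min(|x|^s,s|x|)$.

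**Lemma 3.2.** *Let $s\in(1,2]$ satisfy $\tau C_s<1$. There are a convex function $G$ with $G(1)=0$ and a function $H$, continuous on $[0,\infty)$ and $C^1$ on $(0,\infty)$, such that $c\Lambda(m-1)\le H(m)\le C\Lambda(m-1)$ and*
$$H'(m)(y-m)\le zG(y/z)-\tau mG(y/m)-c\Lambda(m-1)+C\Lambda(z-1)\tag{6}$$
*for all $m,y,z>0$. The constants depend only on $s$ and $\beta$.*

*Proof.* Fix $\tau_1$ with $\tau<\tau_1<1/C_s$.

*Step 1: near equilibrium.* Let $g(w)=|w|^s-|w-1|^s/C_s$. Applying (5) to a variable of mean $1$ with two values $w_-<1<w_+$ gives
$$\frac{g(w_-)}{w_--1}\le\frac{g(w_+)}{w_+-1}.$$
Hence there is $a_0$ with $g(w)\ge a_0(w-1)$ for all $w$. Taking $w=0$ shows that $a_0>0$.

Take a convex combination of this inequality and $|w|^s\ge1+s(w-1)$, with a small weight $c_1$ on the latter. By homogeneity, there are $\tau_2>\tau_1$ and $a_1>0$ such that
$$|w|^s\ge\tau_2|w-e|^s+c_1|e|^s+a_1s\operatorname{sgn}(e)|e|^{s-1}(w-e)\qquad(w,e\in\mathbb R).$$
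With $w=y-1$ and $e=m-1$, this shows that
$$R_1(m,y):=\Lambda(y-1)-\tau_1m\Lambda(y/m-1)-c_1\Lambda(m-1)-a_1\Lambda'(m-1)(y-m)$$
is nonnegative near $(1,1)$. Since $|\Lambda'|\le s$, we also have $R_1\ge-C(1+m+y)$ everywhere.

*Step 2: away from equilibrium.* For $M>1$, define
$$E_M(r)=\sup_{t\le M}\,(rt-e^t+1).$$
This convex function has derivative $\min(\log r,M)$ and is positive except at $r=1$. Put $\ell=E_2'(m)$, so that $\ell\le2$ and $e^\ell\le m$. Put also $k(m)=m\ell-m+1$. For $t\le M$,
$$yt-me^t+m+\ell(y-m)\le y(t+\ell)-e^{t+\ell}+1-k(m).$$
Taking the supremum over $t$ gives
$$mE_M(y/m)+E_2'(m)(y-m)+k(m)\le E_{M+2}(y).$$
The difference $E_{M+2}(y)-E_M(y)$ vanishes for $y\le e^M$. For larger $y$ it is at most $2y$, while $E_M(y)\ge(M-1)y$. Thus $a_2E_{M+2}\le E_M$ with $a_2=\frac{M-1}{M+1}$. Choose $M$ so that $a_2>\tau_1$. Then
$$\begin{aligned}R_2(m,y)&:=E_M(y)-\tau_1mE_M(y/m)-a_2E_2'(m)(y-m)\\&\ \ge(a_2-\tau_1)\,mE_M(y/m)+a_2k(m)\ge0.\end{aligned}$$

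Outside any given neighborhood of $(1,1)$, we have $R_2\ge c(1+m+y)$. Indeed, if $m$ is bounded away from $1$, then $k(m)\ge c(1+m)$ and $mE_M(y/m)\ge(y-2m)_+$. If $m$ is close enough to $1$, then $y/m$ is bounded away from $1$, and $E_M(y/m)\ge c(1+y)$.

Consequently $R_1+BR_2\ge0$ everywhere for a large constant $B$. Set
$$G_0(r)=\Lambda(r-1)+BE_M(r),\qquad H(m)=a_1\Lambda(m-1)+Ba_2E_2(m).$$
The function $H$ satisfies the stated bounds, and
$$H'(m)(y-m)\le G_0(y)-\tau_1mG_0(y/m)-c_1\Lambda(m-1).\tag{7}$$

*Step 3: change of reference.* Let $P(z)=zG_0(y/z)$. Then $P'(z)=j(y/z)$, where $j(r)=G_0(r)-rG_0'(r)$. The function $j$ is bounded, and it is $O(|r-1|^{s-1})$ near $1$. Therefore $|j|\le CG_0^{1-1/s}$.

It follows that, uniformly in $y$, the function $P$ is Lipschitz on $(0,\infty)$ and $P^{1/s}$ is Lipschitz on $[1/2,3/2]$. Using the second fact when $|z-1|\le1/2$ and the first otherwise, we obtain
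$$G_0(y)=P(1)\le\frac{\tau_1}{\tau}P(z)+C\Lambda(z-1).$$
Together with (7), this proves (6) for $G=(\tau_1/\tau)G_0$. ∎

### 3.3 Convergence and Accuracy

We can now prove the main result of this section.

**Theorem 3.3.** *Suppose Assumptions 2.1, 2.2 and 2.5 hold.*

*(i) If $\kappa<2\beta-1$, then $(\mu_n,Q_n)\to(\mu^*,Q^*_{\mu^*})$ almost surely.*

*(ii) Let $s\in(1,2]$ satisfy $\tau C_s<1$. There are $c,C>0$, depending only on $s$ and $\beta$, such that the same convergence holds if $\kappa\le c\,d^{-(1-1/s)}$. For arbitrary $d$ and $\kappa$,*
$$\limsup_n\|\mu_n-\mu^*\|\le C\kappa^{1/(s-1)}\quad\text{a.s.}$$

*Proof.* By Proposition 2.3(a), it suffices to prove the corresponding statements for (3), uniformly in the initial condition. Part (i) follows from Proposition 3.1 and Gronwall's lemma.

For (ii), note that $\mu^*=\Phi(\mu^*)\ge\beta/d$, and that solutions of (3) have positive entries for $t>0$. Define
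$$\mathcal V(\mu)=\sum_x\mu^*(x)H\Big(\frac{\mu(x)}{\mu^*(x)}\Big),\qquad\mathcal N(\xi)=\sum_x\mu^*(x)\Lambda\Big(\frac{\xi(x)}{\mu^*(x)}\Big),$$
and let $D(\xi|\xi')=\sum_x\xi'(x)G(\xi(x)/\xi'(x))$. Joint convexity and the data processing inequality give
$$D(\Psi(\mu)|\Phi(\mu))\le\beta D(u|u)+\tau D(\Psi(\mu)R_\mu|\mu R_\mu)\le\tau D(\Psi(\mu)|\mu).$$
Apply (6) with $m$, $y$ and $z$ equal to the densities of $\mu$, $\Psi(\mu)$ and $\Phi(\mu)$ with respect to $\mu^*$, and integrate against $\mu^*$. Along (3), this yields
$$\dot{\mathcal V}\le-c\,\mathcal N(\mu-\mu^*)+C\,\mathcal N(\Phi(\mu)-\mu^*).$$
For $\|\xi\|\le2$, Jensen's inequality and the bounds on $\Lambda$ give
$$\tfrac12\|\xi\|^s\le\mathcal N(\xi)\le\min\big\{(d/\beta)^{s-1}\|\xi\|^s,\ s\|\xi\|\big\}.$$
Since $\mathcal V(\mu)$ is comparable to $\mathcal N(\mu-\mu^*)$, Assumption 2.5 implies
$$\dot{\mathcal V}\le-c\mathcal V+C\min\big\{d^{s-1}\kappa^s\,\mathcal V,\ \kappa\,\mathcal V^{1/s}\big\}.$$
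If $d^{s-1}\kappa^s$ is small, then $\mathcal V$ decays exponentially. In all cases, Young's inequality gives $\dot{\mathcal V}\le-c\mathcal V+C\kappa^{s/(s-1)}$. Both claims follow, because $\mathcal V$ is bounded on $\Delta$ and $\|\mu-\mu^*\|^s\le C\mathcal V(\mu)$. ∎

## 4 Non-convergence Above the Thresholds

### 4.1 From a Closed Curve to a Game

We first reduce the construction of a game to a condition that can be checked separately at each point of a curve.

**Lemma 4.1.** *Let $\theta\mapsto m_\theta$ be a smooth embedding of the circle in the interior of $\Delta$. Let $\Omega>0$ and $\hat m_\theta=m_\theta+\Omega m'_\theta$. Let $F:\Delta\to\Delta$ be Lipschitz with $F>\beta/d$. Suppose that for each $\theta$ there is a stochastic matrix $K>\beta/d$ such that*
$$m_\theta K=F(m_\theta),\qquad\hat m_\theta K=\hat m_\theta.$$
*Then there is a game satisfying Assumption 2.1, with $p$ independent of $\mu$, for which $\Phi=F$ and every sufficiently thin closed Euclidean tube around the curve is a trap. One can also arrange that $K_\mu=\mathbf 1F(\mu)$ outside any prescribed neighborhood of the curve.*

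*Proof.* For $\mu$ near the curve, let $m_{\vartheta(\mu)}$ be its Euclidean projection on the curve, and let $\hat\mu=\hat m_{\vartheta(\mu)}$. The vectors $\mu$ and $\hat\mu$ are distinct and have mass one, so they are linearly independent. Let the columns $\xi_1(\mu),\xi_2(\mu)$ be the dual basis in their span.

If $K$ is the matrix given at $\theta_0$, consider
$$K+\xi_1(\mu)\big(F(\mu)-\mu K\big)+\xi_2(\mu)\big(\hat\mu-\hat\mu K\big).$$
This matrix has row sums one, maps $\mu$ to $F(\mu)$, and fixes $\hat\mu$. It equals $K$ at $\mu=m_{\theta_0}$, so its entries exceed $\beta/d$ nearby. All these properties are preserved by convex combinations.

Glue finitely many such matrices with a smooth partition of unity, using $\mathbf 1F(\mu)$ away from the curve. We obtain a Lipschitz family of stochastic matrices $K_\mu>\beta/d$, with $\mu K_\mu=F(\mu)$ everywhere and invariant law $\hat\mu$ near the curve.

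To realize this family, let $R_\mu=(K_\mu-\beta\mathbf 1u)/\tau>0$ and $\mathcal A=\mathcal X$, and set
$$p(x'|x,a)=\frac\beta d+\tau\mathbb 1_{\{x'=a\}},\qquad f(x,a,\mu)=\frac1\phi\log\frac{\max_{a'}R_\mu(x,a')}{R_\mu(x,a)}.$$
Since $\min_af(x,a,\mu)=0$, we have $Q^*_\mu=f(\cdot,\cdot,\mu)$. Its soft-min policy is $R_\mu$, which induces $K_\mu$.

Near the curve, (3) reads $\dot\mu=m_\vartheta-\mu+\Omega m'_\vartheta$. The last term is orthogonal to $\mu-m_\vartheta$. The Euclidean distance to the curve therefore decays as $e^{-t}$, so thin tubes are traps. ∎

### 4.2 A Layered Curve

Suppose that the invariant mass of a state oscillates quickly, with deviations from $\mu^*$ distributed as a random variable $W$. The running average then deviates by about $\mathbb EW$, and $\Psi(\mu)-\mu$ is distributed approximately as $\bar W=W-\mathbb EW$. Centering can increase the $s$-th moment by the factor $C_s$, while passing the result through the kernel costs a factor $\tau$. We repeat these two operations through many layers of states.

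Let $W$ take two distinct values in $[-1,1]$. Fix $\eta\in(0,\tau/3)$ and put $\tau'=\tau-\eta$. Represent $W$ as a step function on the circle that takes its larger value on an arc. Let $w$ be a Fejér mean of this function, of degree at least one, within $\eta/2$ in normalized $L^1$ norm. Let $h$ be the periodic solution of
$$h+\Omega h'=w,$$
and set $v=w-h$. The Fourier coefficients satisfy $\hat h_n=\hat w_n/(1+in\Omega)$, so $\hat h_1\ne0$. We have $|w|\le1$ and $|h|\le1$. Choose $\Omega$ so large that $|h-\mathbb EW|\le\eta$.

Write $\theta_j=\theta-2\pi j/N$, and let $J$ be uniform on $\mathbb Z_N$. Choose $N\ge\deg w+2$ so large that $w$ varies by at most $\eta/2$ on arcs of length $2\pi/N$. For every $\theta$, we can then couple $J$ and $W$ so that
$$\mathbb E|w(\theta_J)-W|\le\eta,\qquad\mathbb E|v(\theta_J)-\bar W|\le2\eta.\tag{8}$$
For $y\ge0$, define
$$\mathcal I_\theta(y)=\mathbb E\big(|w(\theta_J)|-y\big)_+,\qquad\mathcal J_\theta(y)=\tau'\,\mathbb E\big(|v(\theta_J)|-(1+3\eta)y\big)_+.$$

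Take $b>1$, integers $1\le L_0\le L$, and positive weights $\lambda_0,\dots,\lambda_L$ of sum one. Suppose that
$$d\ge\frac{2N}{\eta\tau'\min_k\lambda_k}.\tag{9}$$
Label some of the $d$ states by $(k,j,\pm)$, where $0\le k\le L$ is the layer and $j\in\mathbb Z_N$. Let $\lambda$ give mass $\lambda_k/(2N)$ to $(k,j,\pm)$ and no mass to the unlabeled states. Set
$$\mu^*=\frac{\beta u+\tau'\lambda}{1-\eta}.$$
By (9), we have $\tau'\lambda\le\mu^*\le(1+3\eta)\tau'\lambda$ on the labeled states.

For a function $g$ on the circle, define a signed measure of mass zero, supported on the labeled states, by
$$[g]_\theta(k,j,\pm)=\pm\frac{\lambda_k}{2N}\,b^kg(\theta_j).$$
Let $\psi_\theta$ be the restriction of $[w]_\theta$ to the top layers $k>L-L_0$. With $\varepsilon=\eta\tau'b^{-L}/3$, our curve is
$$m_\theta=\mu^*+\varepsilon[h]_\theta,\qquad\text{so that}\qquad\hat m_\theta=\mu^*+\varepsilon[w]_\theta.$$
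Both $\varepsilon|[h]_\theta|$ and $\varepsilon|[w]_\theta|$ are at most $\eta\mu^*/3$.

The phase $\theta$ can be read from layer $0$ through the linear functional
$$z(\xi)=\frac1{\lambda_0\hat h_1}\sum_je^{2\pi ij/N}\big(\xi(0,j,+)-\xi(0,j,-)\big).$$
Indeed, $z(\mu^*)=z(\psi_\theta)=0$, and $N\ge\deg h+2$ gives $z(m_\theta)=\varepsilon e^{i\theta}$. In particular, the curve is embedded and avoids $\mu^*$.

Finally, let $\chi:\Delta\to[0,1]$ be a Lipschitz function that equals $1$ on the curve and $0$ where $|z|\le\varepsilon/2$. Define
$$F(\mu)=\mu^*+\varepsilon\chi(\mu)\,\psi_{\arg z(\mu)}.\tag{10}$$
Then $F$ is Lipschitz and $F\ge(1-\eta/3)\mu^*>\beta/d$. Since $z\circ F=0$, we also have $F\circ F\equiv\mu^*$.

**Proposition 4.2.** *Suppose that for all $\theta$ and all $y\ge0$,*
$$\sum_{k=0}^{L-L_0}\lambda_kb^k\,\mathcal I_\theta(yb^{-k})\le\sum_{k=0}^L\lambda_kb^k\,\mathcal J_\theta(yb^{-k}).\tag{11}$$
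*Then $(m_\theta)$ and $F$ satisfy the hypotheses of Lemma 4.1.*

*Proof.* We use the martingale coupling theorem [Strassen, 1965]. It states that if finitely-valued real variables satisfy $\mathbb Eg(Z)\le\mathbb Eg(Y)$ for all convex $g$, then they can be coupled so that $\mathbb E[Y|Z]=Z$. For symmetric laws, it suffices to test the functions $g(x)=(|x|-y)_+$ with $y\ge0$.

Fix $\theta$. Let $X\sim\mu^*$ and $X'\sim\lambda$, and consider the symmetric variables
$$Y=\frac{[v]_\theta(X)}{\mu^*(X)},\qquad Z=\frac{([w]_\theta-\psi_\theta)(X')}{\tau'\lambda(X')}.$$
The left side of (11) equals $\tau'\mathbb E(|Z|-y/\tau')_+$. The right side is at most $\tau'\mathbb E(|Y|-y/\tau')_+$, because $\mu^*\le(1+3\eta)\tau'\lambda$ on the labeled states. Hence the martingale coupling exists.

Lift it to $(X,X')$ by sampling $X$ given $Y$ and $X'$ given $Z$ independently. Then $\mathbb E[Y|X']=Z$. The stochastic matrix $R(x,x')=\mathbb P(X'=x'|X=x)$ thus satisfies
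$$\mu^*R=\lambda,\qquad\tau'[v]_\theta R=[w]_\theta-\psi_\theta.$$
Set
$$K^0=\beta\mathbf 1u+\eta\mathbf 1\mu^*+\tau'R,\qquad K=K^0+\varepsilon\mathbf 1\big(\psi_\theta-[h]_\theta K^0\big).$$
We have $\mu^*K^0=\mu^*$, and hence $\varepsilon|[h]_\theta K^0|\le\eta\mu^*/3$. So the rows of $K$ have sum one and are at least $\beta u+\eta\mu^*/3>\beta/d$. Finally,
$$m_\theta K=\mu^*+\varepsilon\psi_\theta=F(m_\theta),\qquad\hat m_\theta K=m_\theta K+\varepsilon\tau'[v]_\theta R=\hat m_\theta.\qquad∎$$

### 4.3 The Extremal Two-point Law

Condition (11) must hold at every level $y$, so a comparison of $s$-th moments does not suffice. The next lemma shows that the extremizers of (5) have the stronger property we need.

**Lemma 4.3.** *Let $s\in(1,2)$ satisfy $\tau C_s>1$. There is a two-valued $W$ with $|W|\le1$ and $|\bar W|\le1$ such that*
$$\Gamma(y)=\tau\,\mathbb E(|\bar W|-y)_+-\mathbb E(|W|-y)_+$$
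*is positive on an interval $[0,y_0]$ with $y_0>0$, and $\inf_{y\ge y_0}\int_0^yx^{s-2}\Gamma(x)\,dx>0$.*

*Proof.* Let $r$ attain the maximum in (4). Since $C_s>1$, we have $0<r<1$. Put $\sigma=r^{1/(s-1)}<r$. Let $W=1$ with probability $r/(1+r)$, and $W=-\sigma$ otherwise. Then $\bar W$ takes the corresponding values $D=(1+\sigma)/(1+r)$ and $-rD$, where $\sigma<rD<D<1$. Direct computation gives
$$\frac{\mathbb E|\bar W|^s}{\mathbb E|W|^s}=\frac{(1+r^{s-1})(1+\sigma)^{s-1}}{(1+r)^s}=C_s,\qquad\frac{\mathbb E|\bar W|}{\mathbb E|W|}=\frac{2(1+\sigma)}{(1+r)(1+\sigma^{2-s})}.$$
By concavity,
$$1+r^{s-1}\le2^{2-s}(1+r)^{s-1},\qquad1+\sigma^{2-s}\le2^{s-1}(1+\sigma)^{2-s}.$$
Multiplying these inequalities shows that the second ratio is at least the first. Therefore $\Gamma(0)>0$.

The derivative $\Gamma'(y)=\mathbb P(|W|>y)-\tau\mathbb P(|\bar W|>y)$ is non-increasing on $(0,rD)$ and positive on $(rD,1)$. Also, $\Gamma=0$ on $[1,\infty)$. Hence $\Gamma$ changes sign exactly once, from positive to negative. The integral in the statement therefore first increases and then decreases to
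$$\int_0^\infty x^{s-2}\Gamma(x)\,dx=\frac{\tau\mathbb E|\bar W|^s-\mathbb E|W|^s}{s(s-1)}>0.\qquad∎$$

### 4.4 The Counterexamples and the Sharp Thresholds

**Theorem 4.4.** *Fix $\gamma\in(0,1)$ and $\phi>0$. In each case below, there is a game with $d$ states satisfying Assumptions 2.1 and 2.5, with $p$ independent of $\mu$ and $\Phi\circ\Phi\equiv\mu^*$. For any rates satisfying Assumption 2.2, the sequence $(\mu_n)$ in this game has no limit with positive probability.*

*(i) $\beta\ge1/2$, $2\beta-1<\kappa<1$, and $d\ge d_0(\beta,\kappa)$.*

*(ii) $\beta<1/2$, $1<s<s_\beta$, $0<\kappa<1$, and $d\ge C\kappa^{-s/(s-1)}$.*

*In case (ii), $\Phi$ is moreover $\kappa$-Lipschitz, and $\liminf_n\|\mu_n-\mu^*\|\ge c\,\kappa^{1/(s-1)}$ with positive probability. The constants $c$ and $C$ depend only on $s$ and $\beta$.*

*Proof.* It suffices to verify (9), (11) and the stated bounds for $F$ and the curve. Indeed, Proposition 4.2 and Lemma 4.1 then give a game with $\Phi=F$ and arbitrarily thin traps around the curve. These traps avoid the only fixed point $\mu^*$, so Proposition 2.3 gives non-convergence.

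*(i)* Choose $q$ with $1-\kappa<q<2\tau\le1$, and then $\alpha>0$ with $q<2\tau(1-\alpha)$. Let $W$ be Bernoulli with parameter $\alpha$, so that $\mathbb E|\bar W|=2\alpha(1-\alpha)$. Choose $\eta$ small and $b$ large so that
$$q(\alpha+\eta)\le\tau'\big(2\alpha(1-\alpha)-2\eta-2/b\big),\qquad(1-q)(\alpha+\eta)<\kappa(\alpha-\eta).$$
By (8), the first inequality gives $q\,\mathcal I_\theta(y)\le\mathcal J_\theta(y/b)$ for $y\le1$. The same holds for $y>1$, where $\mathcal I_\theta=0$.

Take $L_0=1$ and $\lambda_k\propto(qb)^{-k}$. The $k$-th term on the left of (11) is then at most the $(k+1)$-th term on the right, so (11) holds. Moreover, for large $L$,
$$\frac{\|\psi_\theta\|}{\|[h]_\theta\|}\le\frac{\alpha+\eta}{\alpha-\eta}\cdot\frac{1-q}{1-q^{L+1}}<\kappa.$$
Thus $\varepsilon\|\psi_{\arg z(\mu)}\|<\kappa\|\mu-\mu^*\|$ on a neighborhood of the curve. Choosing $\chi$ supported in this neighborhood gives Assumption 2.5. Condition (9) defines $d_0$.

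*(ii)* Take $W$ from Lemma 4.3 and $\lambda_k\propto b^{-sk}$. By (8),
$$\mathcal J_\theta-\mathcal I_\theta\ge\Gamma_\eta:=\Gamma-7\eta\mathbb 1_{[0,1]}.$$
Fix $\eta$ so small that $\Gamma_\eta$ is positive on $[0,y_0]$ and that $\int_0^yx^{s-2}\Gamma_\eta(x)\,dx\ge c_2>0$ for all $y\ge y_0$.

For $y\ge b^{L-L_0}$, the left side of (11) vanishes. For smaller $y$, it suffices to show that
$$\Sigma(y):=\sum_{k=0}^Lb^{-(s-1)k}\,\Gamma_\eta(yb^{-k})\ge0.$$
If $y\le y_0$, every term is positive. Otherwise, $y^{s-1}\Sigma(y)\log b$ is a Riemann sum of mesh $\log b$ for the function $t\mapsto e^{(s-1)t}\Gamma_\eta(e^t)$. This function has finite total variation on $\mathbb R$. Hence
$$y^{s-1}\Sigma(y)\log b\ge\int_{yb^{-L-1}}^yx^{s-2}\Gamma_\eta(x)\,dx-C\log b\ge c_2-Cb^{-(s-1)L_0}-C\log b,$$
where $C$ does not depend on $b$, $L_0$ or $L$. Fix $b$ close to $1$, and then fix $L_0$ large. Condition (11) now holds for every $L\ge L_0$.

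In (10), take $\chi=\chi_0(|z|/\varepsilon)$, where $\chi_0$ increases linearly from $0$ to $1$ on $[1/2,1]$ and is constant elsewhere. Then $F-\mu^*=\varepsilon F_0(z/\varepsilon)$, with $F_0(\zeta)=\chi_0(|\zeta|)\psi_{\arg\zeta}$. Since $\lambda_0\ge1-b^{-s}$, the norm of the functional $z$ is bounded independently of $L$. Therefore
$$\operatorname{Lip}(F)\le C\max_\theta\big(\|\psi_\theta\|+\|\psi'_\theta\|\big)\le C'b^{-(s-1)L},\qquad\|m_\theta-\mu^*\|\ge c\,b^{-L}.$$
Let $L\ge L_0$ be the smallest integer with $C'b^{-(s-1)L}\le\kappa$. Then $b^L\le C\kappa^{-1/(s-1)}$, which gives the lower bound on the distance. The right side of (9) is at most $Cb^{sL}\le C\kappa^{-s/(s-1)}$. ∎

These games satisfy Assumptions 3.2, 3.6 and 3.7 of [Angiuli et al., 2023], which are all the hypotheses on the model in their Theorem 7.6. Those hypotheses therefore do not imply convergence of the single-trajectory algorithm. Appendix B shows that uniqueness of the Nash equilibrium, a positive action gap and large $\phi$ do not restore it.

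We now combine the upper and lower bounds. Fix $\gamma$, $\phi$ and rates satisfying Assumption 2.2. Let $\kappa_d(\beta)$ be the supremum of the $\kappa\in[0,1)$ for which the algorithm converges almost surely in every $d$-state game satisfying Assumptions 2.1 and 2.5. Let $\mathcal E(\beta,\kappa)$ be the smallest number that almost surely bounds $\limsup_n\|\mu_n-\mu^*\|$ in every game satisfying these assumptions, whatever its number of states.

**Theorem 4.5.** *If $\beta\ge1/2$, then $\kappa_d(\beta)\ge2\beta-1$ for all $d$, and $\kappa_d(\beta)\to2\beta-1$ as $d\to\infty$. If $\beta<1/2$, then*
$$\lim_{d\to\infty}\frac{\log\kappa_d(\beta)}{\log d}=-\Big(1-\frac1{s_\beta}\Big),\qquad\lim_{\kappa\to0}\frac{\log\mathcal E(\beta,\kappa)}{\log\kappa}=\frac1{s_\beta-1}.$$
*The last two limits are unchanged if one considers only games in which $\Phi$ is $\kappa$-Lipschitz.*

*Proof.* For $\beta\ge1/2$, combine Theorem 3.3 with Theorem 4.4(i). For $\beta<1/2$, let $s\downarrow s_\beta$ in Theorem 3.3(ii) and $s\uparrow s_\beta$ in Theorem 4.4(ii). ∎

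For instance, $C_{3/2}\approx1.147$, so $\kappa_d(\beta)=d^{-1/3+o(1)}$ at $\beta=1-1/C_{3/2}\approx0.128$.

## 5 Example

The games above have many states and specially designed costs. If one asks only for the GASE property of (2), a simple model already fails.

### 5.1 The Model

Let $\mathcal X=\mathcal A=\mathbb Z_3$ and $0<\epsilon<1/2$. Consider rock–paper–scissors with a cyclic drift:
$$p(x'|x,a)=\frac{1-2\epsilon}3+\epsilon\mathbb 1_{\{x'=x-1\}}+\epsilon\mathbb 1_{\{x'=a\}},\qquad f(x,a,\mu)=\mu(a+1)-\mu(a-1).$$
Assumption 2.1 holds with $\beta=1-2\epsilon$. The cost does not depend on $x$, so $Q^*_\mu$ and $f(\cdot,\cdot,\mu)$ differ by a constant.

Identify $\mu$ with $z=\sum_x\mu(x)\zeta^x\in\mathbb C\simeq\mathbb R^2$, where $\zeta=e^{2\pi i/3}$. Put
$$U(y)=\log\sum_ae^{\langle y,\zeta^a\rangle},\qquad k=\frac{2\phi}{\sqrt3},\qquad g=1-\epsilon\bar\zeta.$$
Since $-\phi f(x,a,\mu)=\langle ikz,\zeta^a\rangle$, equations (2) and (3) become, respectively,
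$$\dot z=-gz+\epsilon\nabla U(ikz),\qquad\dot z=-z+\frac\epsilon g\nabla U(ikz).$$

### 5.2 Stability of the Two ODEs

The function $U$ is strictly convex, with its minimum at $0$. Along the first equation, $y=ikz$ satisfies
$$\frac d{dt}U(y)=-\langle\nabla U(y),gy\rangle.$$
The three numbers $\langle\nabla U(y),\zeta^a\rangle$ are ordered in the same way as the numbers $\langle y,\zeta^a\rangle$. So $y$ and $\nabla U(y)$ lie in a common sector of angle $\pi/3$. As $0<\arg g<\pi/6$, the derivative is negative for $y\ne0$. The uniform law is therefore a GASE of (2) for every $\phi$.

Near $0$, we have $\nabla U(y)=y/2+O(|y|^2)$. Along the second equation, it follows that
$$\frac12\frac d{dt}|z|^2=\Big(\frac{\phi\epsilon^2}{2(1+\epsilon+\epsilon^2)}-1\Big)|z|^2+O(|z|^3).$$
If $\phi>2(1+\epsilon+\epsilon^2)/\epsilon^2$, the complement of a small open disc around $0$ is a trap containing no fixed point of $\Phi$. By Proposition 2.3, under Assumption 2.2 the algorithm then fails to converge with positive probability.

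## 6 Conclusion

We have determined, up to lower-order factors, how strongly the population must contract for single-trajectory Q-learning to converge in every Lipschitz finite MFG with $p\ge\beta/d$. A positive threshold independent of the number of states exists exactly when $\beta>1/2$. For $\beta<1/2$, the threshold and the worst long-run error follow power laws governed by the centering inequality (5). These results concern the MFG algorithm with deterministic rates for the distribution. For $\beta\ge1/2$, we proved that $2\beta-1$ is sharp for contraction towards $\mu^*$. We have not determined the threshold in that regime when $\Phi$ is required to be $\kappa$-Lipschitz.

## Appendix A: Proof of Proposition 2.3

We follow the ODE method of [Benaïm, 1997], with an additional estimate for the Q-table. In this appendix, constants may depend on the game and on the rates.

**Noise.** Let $t_n=\sum_{j<n}\rho_j$ and $\mathcal G_n=\sigma(X_0,A_0,\dots,X_n,A_n)$. For a pair $i=(x,a)$, let $I_n(i)$ be the indicator of $\{(X_n,A_n)=i\}$. By induction, $\|Q_n\|_\infty\le\|f\|_\infty/(1-\gamma)$. Hence $\mathbb E[I_n(i)|\mathcal G_{n-1}]\ge c_0>0$. Consider the three sequences
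$$\begin{aligned}\xi^1_n(i)&=\gamma\alpha_n(i)\big(\min_aQ_n(X_{n+1},a)-\mathbb E[\min_aQ_n(X_{n+1},a)|\mathcal G_n]\big),\\ \xi^2_n(i)&=\rho_n\big(\mathbb E[I_n(i)|\mathcal G_{n-1}]-I_n(i)\big),\\ \xi^3_n&=\rho_n\big(\boldsymbol\delta(X_{n+1})-\boldsymbol\delta(X_n)\mathrm P^{Q_n,\mu_n}\big).\end{aligned}$$
They are martingale differences, centered given $\mathcal G_n$, $\mathcal G_{n-1}$ and $\sigma(\mathcal G_{n-1},X_n)$, respectively. Their squares have deterministically bounded sums.

Let $M_n$ be the supremum of the norms of their sums over intervals of indices contained in $[n,\infty)$. The martingale convergence theorem gives $M_n\to0$ almost surely. If every pair has been visited at least $k$ times before time $n$, Doob's inequality gives
$$\mathbb E[M_n^2|\mathcal G_{n-1}]\le C\sum_{j>k}j^{-2\omega}.\tag{12}$$
Set $\epsilon_n=\sup_{j\ge n}(j+2)^\omega\rho_j$ and $\eta_n=\epsilon_n+M_n$, so that $\eta_n\to0$ almost surely. For $j\ge n$, we have $\rho_j\le\eta_n$ and
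$$c_0\rho_j\le\epsilon_n\alpha_j(i)+\xi^2_j(i).\tag{13}$$

**The fast variable.** Let $D_j=Q_j-Q^*_{\mu_j}$. The Bellman operator is a $\gamma$-contraction, and $Q^*_{\mu_{j+1}}-Q^*_{\mu_j}=O(\rho_j)$. By (13), for either sign,
$$\pm D_{j+1}(i)\le\pm(1-\alpha_j(i))D_j(i)+\alpha_j(i)\big(\gamma\|D_j\|_\infty+C\epsilon_n\big)\pm\xi^1_j(i)+C\xi^2_j(i).$$
Iterate this inequality from $k\ge n$ to $l$. Summation by parts bounds the noise terms by $CM_n$. By (13), the product of the factors $1-\alpha_j(i)$ is at most $(1-\gamma)/2$ once $t_l-t_k\ge C\eta_n$. For such $l$,
$$\|D_l\|_\infty\le\frac{1+\gamma}2\sup_{j\ge k}\|D_j\|_\infty+C\eta_n.$$
Repeating this estimate yields, for all $l\ge n$,
$$\|D_l\|_\infty\le C\eta_n+C\exp\big(-(t_l-t_n)/(C\eta_n)\big).$$
Thus $D_l\to0$. Moreover, $\sum_{j=k}^{l-1}\rho_j\|D_j\|_\infty\le C\eta_n$ whenever $n\le k\le l$ and $t_l-t_k\le1$.

**The slow variable.** For such $k$ and $l$, put $h=t_l-t_k$ and $m=\sum_{j=k}^{l-1}\rho_j\boldsymbol\delta(X_{j+1})$. The preceding estimate, the bound on $\xi^3$ and the monotonicity of $(\rho_j)$ give
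$$m=\sum_{j=k}^{l-1}\rho_j\boldsymbol\delta(X_j)K_{\mu_k}+O(h^2+\eta_n)=mK_{\mu_k}+O(h^2+\eta_n).$$
Applying (1) to $m-h\Psi(\mu_k)$, we obtain
$$\mu_l=\mu_k+h\big(\Psi(\mu_k)-\mu_k\big)+O(h^2+\eta_n).$$
Cut a time interval of length at most $T$ into blocks of length of order $\sqrt{\eta_n}$. For small $\eta_n$, the discrete Gronwall lemma gives
$$\|\mu_l-S_{t_l-t_k}\mu_k\|\le C_T\sqrt{\eta_n}\qquad(n\le k\le l,\ t_l-t_k\le T).\tag{14}$$
Part (a) follows by letting $l\to\infty$ with $t_l-t_k\to T$.

**Trapping.** The set $\bigcup_{1\le t\le3}S_t\mathcal U$ is compact and lies in the interior of $\mathcal U$. Suppose that $\mu_n\in\mathcal U$ and that $\eta_n$ is below a suitable deterministic constant. Applying (14) from successive times separated by between $1$ and $2$ shows that $\mu_l\in\mathcal U$ whenever $t_l\ge t_n+1$.

Choose $\bar\mu$ with full support in the interior of $\mathcal U$. There is a sequence of states and actions along which $\mu_n\to\bar\mu$ and every pair occurs infinitely often. Indeed, independent states of law $\bar\mu$ with uniform actions have this property almost surely.

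Every initial segment of this sequence has positive probability under the algorithm. Condition on a long segment ending with $A_{n-1}$. Then $\mu_n\in\mathcal U$ whatever the value of $X_n$, and (12) shows that $\eta_n$ is small enough with probability at least $1/2$. This proves (b). ∎

## Appendix B: One Game for All Large Values of $\phi$

**Proposition B.1.** *Consider a game constructed in Theorem 4.4, and let $\kappa<\kappa'<1$. There is a game on the same states, satisfying Assumption 2.1 with $p$ independent of $\mu$, that has a unique Nash equilibrium and the following properties for every $\phi\ge1$:*

- *Assumption 2.5 holds with constant $\kappa'$.*
- *At the fixed point of $\Phi$, each state has a unique optimal action, with an action gap independent of $\phi$.*
- *Under Assumption 2.2, $(\mu_n)$ has no limit with positive probability.*

*Proof.* Let $K_\mu$ be the kernel of the given game. By (10) and Lemma 4.1, we may assume that $K_\mu=\mathbf 1\mu^*$ on a ball $\mathcal O$ around $\mu^*$. Fix a tube around the curve as in Lemma 4.1, thin enough to avoid $\mu^*$.

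For small $\eta>0$, let $\mathcal A$ be a finite $\eta$-net of $\{a\in\Delta:a\ge\beta/d\}$ that contains $\mu^*$. Set $p(\cdot|x,a)=a$ and
$$f(x,a,\mu)=\frac{|\mathcal A|}\eta\Big(\|a-K_\mu(x,\cdot)\|-\min_{a'}\|a'-K_\mu(x,\cdot)\|\Big).$$
Again $Q^*_\mu=f(\cdot,\cdot,\mu)$. Since $te^{-t}\le1$, for every $\phi\ge1$ the rows of the new soft-min kernel are within $2\eta$ of those of $K_\mu$.

On $\mathcal O$, the new population map is a constant $\mu^{*\phi}$, with $\|\mu^{*\phi}-\mu^*\|\le2\eta$. Outside $\mathcal O$, its value at $\mu$ is within $\kappa\|\mu-\mu^*\|+4\eta$ of $\mu^{*\phi}$. For small $\eta$, this is at most $\kappa'\|\mu-\mu^{*\phi}\|$, which proves the first property.

By (1), the map $\Psi$ changes by at most $2\eta/\beta$. For small $\eta$, the tube therefore remains a trap and avoids $\mu^{*\phi}$. Proposition 2.3 gives the third property.

Finally, every best response to $\mu$ induces a kernel whose rows are within $\eta$ of those of $K_\mu$. A Nash equilibrium distribution $\mu$ thus satisfies $(1-\kappa)\|\mu-\mu^*\|\le\eta$, and so it lies in $\mathcal O$. On $\mathcal O$, the cost does not depend on $\mu$, and its unique minimizer is $a=\mu^*$ in every state. Hence $\mu^*$ with this policy is the only Nash equilibrium. Since $\mu^{*\phi}\in\mathcal O$, the second property follows as well. ∎
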